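# A Short Convergence Proof for NeuCLIP via One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuCLIP (Wei et al., 2026) trains a CLIP model together with a network that predicts its normalizers. Its convergence theorem gives an $\mathcal O(\varepsilon^{-4})$ bound for an alternating momentum method on $\min_x\min_y f(x,y)$. The existing proof first shows that $F=\min_y f(\cdot,y)$ has a Lipschitz gradient, and then shows that the momentum tracks this gradient. We give a self-contained proof that needs neither step. It rests on two observations: (i) as a minimum, $F$ **inherits the quadratic upper bound** of $f(\cdot,y)$; and (ii) this bound suffices if the momentum is measured by a quantity that is **affine in $\nabla F$**. The theorem then follows by adding two inequalities, and it holds for a larger range of step sizes. We recover the original statement, with all its constants, whenever the Lipschitz bound $L_{12}$ is at least $1/\sqrt8$, which can always be arranged by enlarging that bound. For smaller $L_{12}$ we obtain the same conclusion after capping one step size. A counterexample shows that the statement is false without such a correction.

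## 1 Introduction

The loss used to train CLIP models (Radford et al., 2021) contains normalization terms that depend on the whole dataset. Wei et al. (2026) predict these terms with an auxiliary network, which leads to the two-block problem

$$\min_x F(x),\qquad F(x):=\min_y f(x,y),\qquad f(x,y):=\mathbb E_\xi[f(x,y,\xi)].$$

Here $x$ holds the encoders and the temperature, and $y$ holds the auxiliary network. The method they analyze alternates $K$ stochastic gradient steps in $y$ with one momentum step in $x$. Their main theorem (Theorem 2 of that paper) bounds the number of iterations needed to reach an $\varepsilon$-stationary point of $F$.

Two strategies are commonly used to analyze a momentum step. **The first**, followed by Wei et al., derives a recursion for the error $\|v-\nabla F(x)\|^2$ of the momentum $v$. **The second** introduces an auxiliary sequence that moves like SGD and compares the gradients along the two sequences. Both bound the norm of a difference of gradients, so both need $\nabla F$ to be Lipschitz continuous. For a value function this property has to be proved, and its constant involves the condition number of the inner problem.

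We avoid this by subtracting $\|\nabla F(x)\|^2$ from the error. What remains is $\|v\|^2-2\langle\nabla F(x),v\rangle$. Since $x$ moves along $-v$, an upper bound on the curvature of $F$ controls the increase of this quantity, and a minimum of smooth functions has such a bound automatically. The subtracted term also supplies the squared gradient norm that we want to estimate. Our **contributions** are as follows:

- We prove the convergence theorem from three short lemmas. The proof uses no Polyak–Łojasiewicz (PL) inequality, no Lipschitz continuity of $\nabla F$, no recursion for the momentum error, and no auxiliary sequence.
- We enlarge the admissible step size. The condition $\eta_1\le\beta/(4L_F)$, where $L_F$ is the smoothness constant used for $F$, becomes $\eta_1\le\beta/(4L_{11})$, where $L_{11}$ is that of $f(\cdot,y)$.
- We show that one constant in the published step size is incorrect for small $L_{12}$, and we correct it.

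## 2 Related Works

**Tracking the Gradient.** The closest works are Wei et al. (2026, Appendix C) and the min-max analysis of Guo et al. (2025) that it follows. Both combine a descent inequality, a recursion for the momentum error going back to Wang et al. (2017), and a recursion for the inner variable. The last of these is standard in two-timescale methods (Lin et al., 2025), and we keep it as Lemma 3. We know of no other proof of the NeuCLIP theorem.

**Other Analyses of Momentum.** The auxiliary sequence appears in Ghadimi et al. (2015) and, for stochastic nonconvex problems, in Yan et al. (2018) and Liu et al. (2020). Wang & Yurtsever (2026) simplify the analysis of Liu et al. for smooth objectives with unbiased gradients. Lyapunov functions that combine $F(x)$, $\|v\|^2$ and $-\langle\nabla F(x),v\rangle$ are also known. Gadat et al. (2018, Section 3.1) use one for the stochastic heavy ball method with a bounded Hessian, and they trace the cross term to Haraux (1991). Our potential belongs to this family. What we add is a choice of coefficients for which the discrete step needs only an upper curvature bound and accepts a biased gradient with no further estimate.

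**Regularity of Value Functions.** The inner problem satisfies the restricted secant inequality (Zhang & Yin, 2013), which is known to imply an error bound (Karimi et al., 2016). Wei et al. pass from it to the PL inequality (Yuan et al., 2019) and then invoke Lemmas A.3 and A.5 of Nouiehed et al. (2019). Our Lemma 1 uses the same perturbation idea as Nouiehed et al., applied directly. That quadratic upper bounds survive minimization is a basic fact about semiconcave functions (Cannarsa & Sinestrari, 2004).

## 3 Preliminary

**Notations.** The variables lie in Euclidean spaces, and $\nabla_1,\nabla_2$ are the partial gradients. Let $Y(x):=\arg\min_y f(x,y)$ and $d(x,y):=\operatorname{dist}(y,Y(x))$. The only outside result we use is the *descent lemma*: if $\nabla\phi$ is $L$-Lipschitz, then $\phi(u')\le\phi(u)+\langle\nabla\phi(u),u'-u\rangle+\frac L2\|u'-u\|^2$.

**Algorithm.** Fix $K\ge1$, step sizes $\eta_1,\eta_2>0$ and a momentum parameter $\beta\in(0,1]$. Iteration $t$ of Algorithm 4 of Wei et al. sets $y_{t,0}=y_t$ and computes

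$$\begin{aligned}
y_{t,k+1}&=y_{t,k}-\eta_2\nabla_2f(x_t,y_{t,k},\xi_{t,k})\quad(0\le k<K),\qquad y_{t+1}=y_{t,K},\\
v_{t+1}&=(1-\beta)v_t+\beta\nabla_1f(x_t,y_t,\xi_t),\\
x_{t+1}&=x_t-\eta_1v_{t+1}.
\end{aligned}$$

Every sample is drawn independently of the past. We write $\mathbb E_t$ for the expectation given $(x_t,y_t,v_t)$, and we set $d_t:=d(x_t,y_t)$. The point $x_0$ is fixed, while $y_0$ and $v_0$ may be random with finite second moments.

**Assumption 1** (Wei et al., 2026). There are positive constants $\mu$, $L_{ij}$ and $\sigma_i$ such that, for all $x,x',y,y'$ and $i\in\{1,2\}$:

- (a) $Y(x)\neq\emptyset$, and $\langle y-\bar y,\nabla_2f(x,y)\rangle\ge\mu\|y-\bar y\|^2$ for a point $\bar y\in Y(x)$ nearest to $y$.
- (b) $\|\nabla_if(x,y)-\nabla_if(x',y')\|\le L_{i1}\|x-x'\|+L_{i2}\|y-y'\|$.
- (c) $\nabla_if(x,y,\xi)$ has mean $\nabla_if(x,y)$, and $\mathbb E_\xi\|\nabla_if(x,y,\xi)-\nabla_if(x,y)\|^2\le\sigma_i^2$.
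- (d) $F^*:=\inf_xF(x)>-\infty$.

**Remark 1.** These are the original hypotheses. We have made explicit that $\beta\le1$, that the stochastic gradients are unbiased, and that $F^*$ is finite, all of which the original proof uses. By (b) and (c) the iterates have finite second moments. Together with Lemma 1, this makes every expectation below finite.

## 4 Convergence Analysis with One-Sided Smoothness

We first state the results. We then prove one lemma for $F$ and one for each block of variables, and combine them.

### 4.1 Main results

Define

$$\rho:=1-(1-\mu\eta_2)^K,\qquad \Delta:=F(x_0)-F^*,\qquad V:=\mathbb E\|v_0-\nabla F(x_0)\|^2,\qquad D:=\mathbb E\,d_0^2 .$$

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$\eta_2\le\min\Big\{\frac{\mu}{L_{22}^2},\frac1\mu\Big\},\qquad \eta_1\le\min\Big\{\frac{\beta}{4L_{11}},\frac{\mu\rho}{4L_{12}L_{21}}\Big\}.\tag{1}$$

*Then $F$ is differentiable, and for every $T\ge1$,*

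$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla F(x_t)\|^2+\frac14\|v_t\|^2\Big]\le\frac{9\Delta}{4\eta_1T}+\frac{V}{\beta T}+\frac{2L_{12}^2D}{\rho T}+\beta\sigma_1^2+\frac{4L_{12}^2\eta_2\sigma_2^2}{\mu}.\tag{2}$$

With $L_F:=L_{11}+L_{12}(L_{21}+L_{22})/\mu$, the parameters chosen by Wei et al. are

$$\begin{gathered}
\beta=\frac{\varepsilon^2}{5\sigma_1^2},\qquad \eta_2=\min\Big\{\frac{\mu}{L_{22}^2},\frac{\mu\varepsilon^2}{80L_{12}^2\sigma_2^2},\frac1\mu\Big\},\\
\hat\eta_1=\min\Big\{\frac1{2L_F},\frac{\beta}{4L_F},\frac{\mu^{3/2}\eta_2^{1/2}\big(1-(1-\frac{\mu\eta_2}2)^K\big)^{1/2}}{8\sqrt2\,L_{12}^2(L_{12}+L_{21})}\Big\}.
\end{gathered}\tag{3}$$

**Corollary 1** (the NeuCLIP theorem). *Let Assumption 1 hold. Take $\beta\le1$ and $\eta_2$ from (3), any $\eta_1$ satisfying (1), and any positive integer*

$$T\ge\max\Big\{\frac{10\Delta}{\eta_1\varepsilon^2},\frac{5V}{\beta\varepsilon^2},\frac{40L_{12}^2D}{\mu\eta_2\varepsilon^2}\Big\}.\tag{4}$$

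*Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla F(x_t)\|^2+\frac14\|v_t\|^2\Big]\le\varepsilon^2 .$$

*One admissible step size is $\eta_1=\min\{\hat\eta_1,\ \mu\rho/(4L_{12}L_{21})\}$, which equals $\hat\eta_1$ whenever $L_{12}\ge1/\sqrt8$. For fixed $K$, a total of $\mathcal O(\varepsilon^{-4})$ stochastic gradients suffices.*

*Proof.* Since $\rho\ge\mu\eta_2$, the five terms on the right of (2) are at most $9,8,2,8,2$ times $\varepsilon^2/40$, respectively. Their sum is less than $\varepsilon^2$.

The stated step size satisfies (1) because $L_F\ge L_{11}$. Both $\mu\eta_2$ and $1-(1-\mu\eta_2/2)^K$ are at most $\rho$, so the third entry of $\hat\eta_1$ is at most

$$\frac{1}{\sqrt8\,L_{12}}\cdot\frac{\mu\rho}{4L_{12}L_{21}}.$$

Hence the cap is inactive when $L_{12}\ge1/\sqrt8$. Finally, $\beta$, $\eta_2$ and this $\eta_1$ are all of order $\varepsilon^2$ as $\varepsilon\to0$, and each iteration uses $K+1$ stochastic gradients. ∎

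The original statement has $\mathbb E\|y_0-y^*(x_0)\|^2$ with $y^*(x_0)\in Y(x_0)$ in place of $D$. This is at least $D$, so its choice of $T$ satisfies (4).

### 4.2 The value function

**Lemma 1.** *Under Assumption 1, $F$ is differentiable. With $\kappa:=L_{21}/\mu$, for all $x,x',y$,*

$$d(x',y)\le d(x,y)+\kappa\|x'-x\|,\tag{5}$$

$$\|\nabla_1f(x,y)-\nabla F(x)\|\le L_{12}\,d(x,y),\tag{6}$$

$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac{L_{11}}2\|x'-x\|^2.\tag{7}$$

*Proof.* Let $\bar y\in Y(x)$ be nearest to $y$, so that $\nabla_2f(x,\bar y)=0$. Assumption 1(a) at $(x',\bar y)$, the Cauchy–Schwarz inequality and Assumption 1(b) give

$$\mu\,d(x',\bar y)\le\|\nabla_2f(x',\bar y)\|\le L_{21}\|x'-x\|.$$

The triangle inequality now yields (5). Next, apply the descent lemma to $f(x',\cdot)$ at a minimizer nearest to $\bar y$:

$$0\le f(x',\bar y)-F(x')\le\tfrac{L_{22}}2\,d(x',\bar y)^2\le\tfrac{L_{22}\kappa^2}2\|x'-x\|^2 .$$

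Thus $F$ lies below $f(\cdot,\bar y)$ and agrees with it to first order at $x$. In particular $\nabla F(x)$ exists and equals $\nabla_1f(x,\bar y)$, which gives (6). The descent lemma for $f(\cdot,\bar y)$ gives (7). ∎

We will use two consequences of (7). The first comes from adding (7) to itself with $x$ and $x'$ exchanged, and the second from taking $x'=x-\nabla F(x)/L_{11}$:

$$\langle\nabla F(x')-\nabla F(x),x'-x\rangle\le L_{11}\|x'-x\|^2,\qquad \|\nabla F(x)\|^2\le2L_{11}(F(x)-F^*).\tag{8}$$

### 4.3 The momentum step

Define

$$q(x,v):=\|v\|^2-2\langle\nabla F(x),v\rangle=\|v-\nabla F(x)\|^2-\|\nabla F(x)\|^2,$$

$$\Phi_t:=\frac2{\eta_1}\big(F(x_t)-F^*\big)+\frac{1-\beta}\beta\,q(x_t,v_t).$$

**Lemma 2.** *Under Assumption 1 and (1),*

$$\|\nabla F(x_t)\|^2+\tfrac12\mathbb E_t\|v_{t+1}\|^2\le\Phi_t-\mathbb E_t\Phi_{t+1}+L_{12}^2d_t^2+\beta\sigma_1^2 .$$

*Proof.* Since $x_{t+1}-x_t=-\eta_1v_{t+1}$, inequality (7) and the first part of (8) read

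$$\begin{aligned}
\tfrac2{\eta_1}\big(F(x_{t+1})-F(x_t)\big)&\le q(x_t,v_{t+1})-(1-L_{11}\eta_1)\|v_{t+1}\|^2,\\
q(x_{t+1},v_{t+1})&\le q(x_t,v_{t+1})+2L_{11}\eta_1\|v_{t+1}\|^2 .
\end{aligned}$$

Insert both into the definition of $\Phi_{t+1}$. As $\frac{2-\beta}{\beta}L_{11}\eta_1\le\frac12$, we obtain

$$\Phi_{t+1}+\tfrac12\|v_{t+1}\|^2\le\tfrac2{\eta_1}\big(F(x_t)-F^*\big)+\tfrac1\beta\,q(x_t,v_{t+1}).\tag{9}$$

Let $h:=\nabla_1f(x_t,y_t)$. The vector $v_{t+1}$ has conditional mean $(1-\beta)v_t+\beta h$ and conditional variance at most $\beta^2\sigma_1^2$. The function $q(x_t,\cdot)$ is $\|\cdot\|^2$ plus a linear term. Splitting off the variance and using convexity therefore gives

$$\tfrac1\beta\,\mathbb E_t\,q(x_t,v_{t+1})\le\tfrac{1-\beta}\beta\,q(x_t,v_t)+q(x_t,h)+\beta\sigma_1^2 .$$

By (6), $q(x_t,h)\le L_{12}^2d_t^2-\|\nabla F(x_t)\|^2$. Taking $\mathbb E_t$ in (9) and substituting these two bounds proves the lemma. ∎

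### 4.4 The inner steps

**Lemma 3.** *Under Assumption 1 and (1), with $s:=\eta_2\sigma_2^2/\mu$,*

$$L_{12}^2d_t^2\le\frac{2L_{12}^2}\rho\big(d_t^2-\mathbb E_td_{t+1}^2\big)+4L_{12}^2s+\tfrac14\mathbb E_t\|v_{t+1}\|^2 .$$

*Proof.* Fix $x,y$, take $\bar y$ from Assumption 1(a), and let $y^+:=y-\eta_2\nabla_2f(x,y,\xi)$. We expand the square and use $\|\nabla_2f(x,y)\|\le L_{22}\|y-\bar y\|$ and $L_{22}^2\eta_2\le\mu$:

$$\begin{aligned}
\mathbb E_\xi\,d(x,y^+)^2\le\mathbb E_\xi\|y^+-\bar y\|^2&\le(1-2\mu\eta_2+L_{22}^2\eta_2^2)\,d(x,y)^2+\eta_2^2\sigma_2^2\\
&\le(1-\mu\eta_2)\,d(x,y)^2+\mu\eta_2s .
\end{aligned}$$

Applying this $K$ times gives $\mathbb E_t\,d(x_t,y_{t+1})^2\le(1-\rho)d_t^2+\rho s$.

By (5), $d_{t+1}\le d(x_t,y_{t+1})+\kappa\eta_1\|v_{t+1}\|$. Square this using $(a+b)^2\le\frac{a^2}{1-\rho/2}+\frac{b^2}{\rho/2}$. Since $1-\rho\le(1-\rho/2)^2$ and $0<\rho\le1$,

$$\mathbb E_td_{t+1}^2\le\Big(1-\frac\rho2\Big)d_t^2+2\rho s+\frac{2\kappa^2\eta_1^2}\rho\,\mathbb E_t\|v_{t+1}\|^2 .$$

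Multiply by $2L_{12}^2/\rho$ and use $L_{12}\kappa\eta_1\le\rho/4$, which is part of (1). ∎

### 4.5 Proof of Theorem 1

Add Lemmas 2 and 3, so that $L_{12}^2d_t^2$ cancels. Taking expectations and summing over $t$ gives

$$\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla F(x_t)\|^2+\frac14\|v_{t+1}\|^2\Big]\le\mathbb E[\Phi_0-\Phi_T]+\frac{2L_{12}^2D}\rho+T\big(\beta\sigma_1^2+4L_{12}^2s\big).\tag{10}$$

It remains to treat the endpoints. By (8) and (1),

$$\|\nabla F(x)\|^2\le\frac\beta{2\eta_1}\big(F(x)-F^*\big).$$

Since $q(x,v)\ge-\|\nabla F(x)\|^2$, this shows that $\Phi_T\ge0$. Replacing $v_{t+1}$ by $v_t$ on the left of (10) adds at most $\frac14\mathbb E\|v_0\|^2\le\frac12V+\frac12\|\nabla F(x_0)\|^2$. Moreover,

$$\mathbb E\Phi_0+\frac14\mathbb E\|v_0\|^2\le\Big(\frac{2\Delta}{\eta_1}+\frac{1-\beta}\beta V\Big)+\Big(\frac V2+\frac{\Delta}{4\eta_1}\Big)\le\frac{9\Delta}{4\eta_1}+\frac V\beta .$$

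Dividing by $T$ gives (2). ∎

**Remark 2.** The main text of Wei et al. summarizes their theorem with $\nabla_1f(x_t,y_t)$ in place of $\nabla F(x_t)$. This version also follows. By (6), $\|\nabla_1f(x_t,y_t)\|^2\le2\|\nabla F(x_t)\|^2+2L_{12}^2d_t^2$. In the setting of Corollary 1, Lemma 3 and (10) bound the expected average of the right side by $2(\frac{29}{40}+\frac4{40})\varepsilon^2\le2\varepsilon^2$. It then suffices to replace $\varepsilon$ by $\varepsilon/\sqrt2$.

## 5 Comparison with the Original Analysis

**Ingredients.** Table 1 lists what each proof uses. The estimate for the inner steps is essentially the same in both. The savings come from the value function and the momentum step.

*Table 1: Ingredients of the two proofs.*

| Step | Wei et al. (2026) | This paper |
|---|---|---|
| Regularity of $F$ | PL inequality, through three cited lemmas | Proved directly in Lemma 1 |
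| Lipschitz continuity of $\nabla F$ | Required | Not used |
| Momentum step | A descent inequality and an error recursion with two uses of Young's inequality | One inequality, from convexity of $q(x,\cdot)$ |
| Inner steps | Distance to a chosen sequence of minimizers | Distance to the set $Y(x_t)$ |
| Final step | Three coupled inequalities and a bound on a ratio of geometric sums | Sum of two inequalities |

**Step Sizes.** The original theorem asserts the conclusion of Corollary 1 with $\eta_1=\hat\eta_1$ for every value of $L_{12}$. Appendix A shows that this assertion is false. The correction excludes no objective, since Assumption 1 remains valid when $L_{12}$ is increased to $1/\sqrt8$.

The correction also loses nothing that the original argument can deliver. The faulty constant there is the Lipschitz constant of $Y(\cdot)$. If that argument is run with any valid constant $C$, the third entry of $\hat\eta_1$ becomes

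$$\frac{(\mu\eta_2)^{1/2}\big(1-(1-\frac{\mu\eta_2}2)^K\big)^{1/2}}{8\sqrt2\,L_{12}C}\le\frac{\rho}{4L_{12}C}.$$

Lemma 3 uses $\kappa$ only through (5), which also holds with $C$. Our proof therefore covers every such step size.

## 6 Conclusion

We have proved the convergence theorem of NeuCLIP, with one necessary correction to its step size, by adding one inequality for each block of variables. The momentum step needs only a quadratic upper bound on the value function, and a min-min problem provides this bound with the constant $L_{11}$. As in the original paper, the result concerns the simplified algorithm of Section 3 and does not cover the restarts or adaptive optimizers used in practice.

## A Counterexample for the Uncorrected Step Size

This appendix is not needed for the proofs above. It shows that the conclusion of Corollary 1 can fail with $\eta_1=\hat\eta_1$ when $L_{12}$ is small.

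**Problem.** Let $c=10^{-5}$, $\theta=10^{-4}$, $\varepsilon=c/4$, $\sigma_1^2=\varepsilon^2/5$ and $\sigma_2^2=\varepsilon^2/(80\theta)$. For $x,y\in\mathbb R$ and independent uniform signs $\xi=(\zeta_1,\zeta_2)$, set

$$f(x,y,\xi)=\frac c2\big(x^2+(x-y)^2\big)+\sigma_1\zeta_1x+\sigma_2\zeta_2y .$$

Then $Y(x)=\{x\}$ and $F(x)=cx^2/2$. Assumption 1 holds with $L_{11}=2c$ and $L_{12}=L_{21}=L_{22}=\mu=c$, so $L_F=4c$.

**Parameters.** Take $K=1$, $x_0=y_0=1$ and $v_0=c$, so that $\Delta=c/2$ and $V=D=0$. Then (3) and equality in (4) give

$$\beta=1,\qquad\eta_2=\frac\theta c,\qquad\hat\eta_1=\min\Big\{\frac1{8c},\frac1{16c},\frac\theta{32c^2}\Big\}=\frac1{16c},\qquad T=1280 .$$

**Failure of the Bound.** The means $a_t:=\mathbb Ex_t$ and $b_t:=\mathbb Ey_t$ satisfy

$$a_{t+1}=\tfrac78a_t+\tfrac1{16}b_t,\qquad b_{t+1}=(1-\theta)b_t+\theta a_t,\qquad a_0=b_0=1 .$$

Both sequences are nonnegative, so $b_t\ge(1-\theta)^t\ge1-1280\,\theta>\frac23$ for $t\le T$. Since $\frac78\cdot\frac13+\frac1{16}\cdot\frac23=\frac13$, induction gives $a_t\ge\frac13$ for $t\le T$. Hence, for every $t<T$,

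$$\mathbb E|F'(x_t)|^2\ge c^2a_t^2\ge\frac{c^2}9>\varepsilon^2 .$$

**Source of the Error.** Lemma 2 of Wei et al. gives $L_{22}(L_{12}+L_{21})/\mu$ as a Lipschitz constant of $Y(\cdot)$. Multiplying $f$ by a positive number rescales this constant but leaves $Y(\cdot)$ unchanged. In the example it equals $2c$, whereas the true constant is $\kappa=1$.
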